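# Degree Bounds for Analytic Stability Certificates, with Applications to Multi-Step Lyapunov Functions and μ-Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For complex full-block perturbations, the Matrix Cube Theorem shows that a common Lyapunov certificate improves on the scaling bound of μ-theory by a factor of at most $4/\pi$. We determine, up to absolute constants, the corresponding factor for quadratic Lyapunov functions that need only decrease after $N$ steps. For complex block structures with at most one repeated scalar block, the largest possible improvement over the frequency-wise scaling bound lies between $N/20$ and $500N$. The upper bound holds for every stable nominal system, regardless of dimension, conditioning and decay rate. It follows from a lower bound on the degree of analytic polynomial multipliers that certify nonsingularity of an uncertain matrix. With two repeated scalar blocks, no finite bound exists already for $N=3$.

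## 1 Introduction

Robust stability is usually certified by solving a semi-infinite system of Linear Matrix Inequalities. Consider, for example, the discrete time system

$$x_{t+1}=A(\Delta)x_t,\qquad A(\Delta)=A_*+\gamma L\Delta R,\qquad \Delta\in\mathbf B. \tag{1}$$

Here $A_*\in\mathbf C^{m\times m}$ has spectral radius $\rho(A_*)<1$, $L\in\mathbf C^{m\times n}$, $R\in\mathbf C^{n\times m}$, and $\gamma\ge0$ is the uncertainty level. The set $\mathbf B$ consists of the complex block-diagonal matrices of norm $\le1$ with a given structure. Each block is either *full* or *repeated*, the latter meaning $\delta I_d$ with $d\ge2$.

An *$N$-step certificate* for (1) is a matrix $Y\succ0$ such that

$$[A(\Delta)^N]^H\,Y\,A(\Delta)^N\prec Y\qquad\forall\Delta\in\mathbf B \tag{2}$$

(cf. [1]). Let $\gamma_N$ be the supremum of the levels at which one exists. Thus $\gamma_1$ is the Lyapunov stability radius. A solution of (2) yields the parameter-dependent Lyapunov matrix $\sum_{j<N}[A(\Delta)^j]^HYA(\Delta)^j$. Powers of a compact family of stable matrices tend to zero uniformly, so $\gamma_N$ converges to the true stability radius $\gamma_\infty$ under constant perturbations.

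The classical lower bound $\widehat\gamma$ on $\gamma_\infty$ comes from scaling [8]:

$$\widehat\mu(M)=\inf_D\|DMD^{-1}\|,\qquad \frac1{\widehat\gamma}=\sup_{|z|=1}\widehat\mu\big(R(zI-A_*)^{-1}L\big).$$

Here $D$ runs through the invertible (equivalently, the positive definite) matrices commuting with $\mathbf B$. When $A(\Delta)=\gamma\Delta M$, we have $\widehat\gamma=1/\widehat\mu(M)$ and $\gamma_\infty=1/\mu(M)$, where $\mu(M)=\max_{\mathbf B}\rho(\Delta M)$ is the structured singular value.

In this last case, with full blocks, both ends of the hierarchy (2) have been studied. Ben-Tal, Nemirovski and Roos [3] derived $\gamma_1\le\frac4\pi\widehat\gamma$ from their Complex Matrix Cube Theorem. Treil [13] proved that $\gamma_\infty/\widehat\gamma$ is unbounded. For $N\ge2$ the perturbation enters (2) polynomially, and the Matrix Cube Theorem does not apply.

Our goal is to find out how far the guarantee of [3] extends along the hierarchy. The answer is as follows.

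> *If there is at most one repeated block, then $\gamma_N\le500N\,\widehat\gamma$ for every system (1) and every $N$. For every $N$ there is a system with $1\times1$ blocks for which $\gamma_N\ge\frac N{20}\widehat\gamma$.*

So for these structures, improving on scaling by a factor $K$ takes $\Omega(K)$ steps on *every* instance. Note that (2) puts no bound on the intermediate powers of $A(\Delta)$, on the decay rate, or on the condition number of $Y$. None of these enters our estimate.

Section 2 proves a general degree bound, of which the above inequality is a special case. Section 3 constructs the matching example. Section 4 contains the applications, together with examples showing which extensions are impossible.

**Notation.**

- $\|\cdot\|$ is the spectral norm and $\|\cdot\|_2$ the Euclidean norm. We write $\|\cdot\|_\circ$ for an arbitrary complex norm and for the operator norm it induces.
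- For $a\in\mathbf R^k$, $e^a=\mathrm{Diag}\{e^{a_1},\dots,e^{a_k}\}$. Other functions of vectors, and products of vectors, are taken entrywise.
- $\oint$ is the mean value over the unit circle.
- An *analytic polynomial* is a matrix polynomial in the entries of $\Delta$ that does not involve their conjugates. Degree means total degree.
- If $\phi$ is a bounded real measurable function on the circle, the *outer function* with modulus $e^\phi$ is a bounded analytic function $O$ in the disc such that $\ln|O|$ is the Poisson integral of $\phi$. We normalize it by $O(0)=\exp\oint\phi$.

## 2 The Degree Theorem

Let $E\in\mathbf C^{m\times m}$ be invertible, and set

$$\mathcal A(\Delta)=E-\gamma L\Delta R,\qquad M=RE^{-1}L .$$

To certify that $\mathcal A(\Delta)$ is nonsingular on $\mathbf B$, one can exhibit a multiplier $S(\Delta)$ for which $\mathcal AS$ is close to $I$, or has positive definite Hermitian part. Our main result bounds the degree of such a multiplier from below.

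**Theorem 2.1** *Assume that the block structure has at most one repeated block. Let $S(\Delta)$ be an $m\times m$ analytic polynomial of degree at most $N-1$, and let $F(\Delta)=\mathcal A(\Delta)S(\Delta)$.*

(i) *If $\|I-F(\Delta)\|_\circ\le\frac12$ on $\mathbf B$ for some norm $\|\cdot\|_\circ$, then $\gamma\widehat\mu(M)\le100N$.*

(ii) *If $F(\Delta)+F(\Delta)^H\succ0$ on $\mathbf B$, then $\gamma\widehat\mu(M)\le500N$.*

**Remark 2.1** Analyticity is essential. The multiplier $S=\mathcal A^H$ has degree one in $\overline\Delta$, and it satisfies the inequality in (ii) whenever $\mathcal A$ is nonsingular on $\mathbf B$.

### 2.1 Proof of Theorem 2.1

**Item (i) ⇒ item (ii).** Let $W=\frac12(F(0)+F(0)^H)$. Fix $\Delta\in\mathbf B$ and write

$$f(\lambda)=W^{-1/2}F(\lambda\Delta)W^{-1/2}=\sum_jf_j\lambda^j .$$

On the circle $f+f^H\succ0$, and $\oint(f+f^H)=2I$. For $j\ge1$ we have $f_j=\oint\lambda^{-j}(f+f^H)$, so $\|f_j\|\le2$ by the Cauchy–Schwarz inequality. The Hermitian part of $f_0$ is $I$, so $\|f_0^{-1}\|\le1$. Hence

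$$\|I-f(1/5)f_0^{-1}\|\le2\sum_{j\ge1}5^{-j}=\tfrac12 .$$

Thus (i) applies at level $\gamma/5$, with the multiplier $S(\Delta/5)F(0)^{-1}$ and the norm $\|x\|_\circ=\|W^{-1/2}x\|_2$. ∎

It remains to prove (i). Absorbing $\gamma$ into $L$, we assume $\gamma=1$. On $\mathbf B$ the matrices $F$, $\mathcal A$ and $S$ are invertible, and

$$\|F\|_\circ\le\tfrac32,\qquad\|F^{-1}\|_\circ\le2. \tag{3}$$

We first use duality to reduce the problem to finding two-sided scalings that are good on average. The degree of $S$ then gives control of the logarithms of the outputs of $\mathcal A^{-1}$. Finally, we read off the scalings from a second order optimality condition for analytic discs.

### 2.1.1 First step: duality

**Reduction to $1\times1$ full blocks.** Let $0<t<\widehat\mu(M)$. No $Q\succ0$ commuting with $\mathbf B$ satisfies $t^2Q-M^HQM\succ0$. By separation, there is a nonzero $Z\succeq0$ such that $\Theta=MZM^H-t^2Z$ satisfies $\mathrm{Tr}(Q\Theta)\ge0$ for all these $Q$. This means that the diagonal block of $\Theta$ at the repeated block is positive semidefinite, and its other diagonal blocks have nonnegative traces.

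Every Hermitian matrix is unitarily similar to one with constant diagonal: diagonalize it and conjugate by the Fourier matrix. So there is a block-diagonal unitary $U$, equal to $I$ on the repeated block, such that $U\Theta U^H$ has nonnegative diagonal.

Split all full blocks into $1\times1$ blocks. Then $\mathrm{Tr}(QU\Theta U^H)\ge0$ for every $Q\succ0$ commuting with the refined structure. Hence the scaling bound of $UMU^H$ for that structure is at least $t$. The data $LU^H$, $UR$, $S(U^H\Delta U)$ satisfy the premise of (i). It therefore suffices to treat

$$\Delta=\mathrm{Diag}\{sI_d,\delta_1,\dots,\delta_k\}.$$

If there is no repeated block, then $d=0$ and $s$ is a dummy variable.

Partition $L=[L_0,L_1]$, $R=[R_0;R_1]$ and $M=[M_{ij}]_{i,j=0,1}$ accordingly. Since $\det\mathcal A=\det E\,\det(I-\Delta M)$, we have $\rho(M_{00})<1$. If $k=0$, then $\widehat\mu(M)=\rho(M)<1$, so let $k\ge1$. Put

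$$G(s,\delta)=R_1\mathcal A(\Delta)^{-1}L_1,\qquad K(s)=G(s,0)=M_{11}+sM_{10}(I-sM_{00})^{-1}M_{01}.$$

**Claim 2.1** *Let $r=1/(100N)$. There is $a\in\mathbf R^k$ with $\max_{|s|\le r}\|e^aK(s)e^{-a}\|\le99N$.*

The claim implies (i) by the discrete time Bounded Real Lemma [8, 15]:

> *If $\rho(B_{00})<1$ and $\|B_{11}+sB_{10}(I-sB_{00})^{-1}B_{01}\|<1$ for $|s|\le1$, then $\|DBD^{-1}\|<1$ for some invertible $D=\mathrm{Diag}\{D_0,I\}$.*

Indeed, for $B=r\,\mathrm{Diag}\{I,e^a\}M\,\mathrm{Diag}\{I,e^{-a}\}$ the function in the lemma is $re^aK(rs)e^{-a}$. We obtain $r\widehat\mu(M)<1$.

**A separating weight.** Consider

$$\mathcal C=\Big\{a+b:\ a,b\in\mathbf R^k,\ \max_{|s|\le r}\|e^aK(s)e^b\|\le99N\Big\}.$$

This set is nonempty and is closed under decreasing coordinates. It is convex by continuity and the following well-known inequality (cf. [12]):

$$\|e^{(a+a')/2}Ke^{(b+b')/2}\|^2=\rho(e^{b'}K^He^{a'}e^aKe^b)\le\|e^aKe^b\|\,\|e^{a'}Ke^{b'}\|. \tag{4}$$

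Suppose that Claim 2.1 fails, that is, $0\notin\mathcal C$. Then there is a probability vector $w$ such that

$$\langle c\rangle\equiv\sum_pw_pc_p\le0\qquad\forall c\in\mathcal C. \tag{5}$$

If row $p$ of $R_1$ vanishes, then $a_p$ can be increased freely, so $w_p=0$.

We now fix $\delta_p=0$ whenever $w_p=0$, and delete these indices. This replaces $K$ by a principal submatrix. From now on $w>0$, and $R_1$ has no zero rows. For the reduced problem we shall find $a,b$ with

$$\max_{|s|\le r}\|e^aK(s)e^b\|<99N,\qquad\langle a+b\rangle>0. \tag{6}$$

Giving the deleted coordinates sufficiently negative values then contradicts (5).

### 2.1.2 Second step: using the degree

Let $\Omega=\{(s,\delta,x):|s|\le1,\ \|\delta\|_\infty\le1,\ \|x\|_\circ\le1\}$, and define

$$y(s,\delta,x)=R_1\mathcal A(\Delta)^{-1}x,\qquad P(s,\delta,x)=R_1S(\Delta)x .$$

The map $P$ is a polynomial of degree at most $N$, and

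$$P(s,\delta,x)=y(s,\delta,F(\Delta)x). \tag{7}$$

Neither $R_1\mathcal A^{-1}$ nor $R_1S$ has a zero row. So for each $(s,\delta)$ there is an $x$ in the unit ball at which no entry of $y$ or $P$ vanishes.

Let $\omega_*=(s_*,\delta_*,x_*)$ maximize $\langle\ln|P|\rangle$ on $\Omega$. Put $\sigma_p=|P_p(\omega_*)|>0$, and define

$$u_p=\frac1{4N}\ln\frac{|y_p|}{\sigma_p},\qquad \alpha=\frac{(\frac32N+1)\ln2}{4N},\qquad \beta(s)=-\oint\max_{\|x\|_\circ\le1}\langle u(s,\lambda\delta_*/3,x)\rangle\,d\lambda .$$

The function $\beta$ is finite and continuous, because $\exp\langle u\rangle$ is continuous on $\Omega$ and its maximum in $x$ is positive.

**Lemma 2.1** *One has $\langle u^+\rangle\le\alpha$ on $\Omega$, and $2\alpha+\oint\beta(s)\,ds\le\frac32\ln2$.*

**Proof.** For a univariate polynomial $f$ of degree at most $\nu$, factorization and Jensen's formula give

$$\ln|f(\zeta)|\le\nu\ln(1+|\zeta|)+\oint\ln|f|. \tag{8}$$

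For $\omega\in\Omega$, the function $\zeta\mapsto\langle\ln(|\zeta^NP(\omega/\zeta)|/\sigma)\rangle$ is subharmonic, and it is nonpositive on the circle. Evaluating it at $\zeta=1/\sqrt2$ gives

$$\langle\ln(|P|/\sigma)\rangle\le\tfrac N2\ln2\quad\text{on }\sqrt2\,\Omega .$$

Now let $\omega(\zeta)=\frac{1+\zeta}2\omega+\frac{1-\zeta}2\omega_*$. This point lies in $\sqrt2\,\Omega$ when $|\zeta|=1$. By (8) at $\zeta=\pm1$,

$$\ln\max\{|P_p(\omega)|,\sigma_p\}\le N\ln2+\oint\ln|P_p(\omega(\zeta))|\,d\zeta .$$

Averaging over $p$ yields $\langle\ln^+(|P(\omega)|/\sigma)\rangle\le\frac32N\ln2$. By (3) and (7), every value of $y$ on $\Omega$ is twice a value of $P$ on $\Omega$. The first assertion follows.

The polynomial $f_p(s,\lambda)=P_p(s,\lambda\delta_*/3,x_*)$ has degree at most $N-1$ in each variable, and $|f_p(s_*,3)|=\sigma_p$. Applying (8) in each variable, we get

$$\ln\sigma_p\le(N-1)\ln8+\oint\!\!\oint\ln|f_p| .$$

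In the definition of $\beta$, the vector $x=\frac23F(\Delta)x_*$ is admissible and gives $y_p=\frac23f_p$. Therefore $4N\oint\beta\le(N-1)\ln8+\ln\frac32$, and

$$4N\Big(2\alpha+\oint\beta\Big)\le6N\ln2+\ln\tfrac34 . \qquad ∎$$

### 2.1.3 Third step: nearly extremal analytic discs

Put $a^0_p=\ln(\sqrt{w_p}/\sigma_p)$.

**Lemma 2.2** *For every $s$ with $|s|=1$ and every $\epsilon>0$, there are $a,b\in\mathbf R^k$ such that*

$$\begin{array}{ll}
(a)&\|e^aK(s)e^b\|<8N+\epsilon,\\[2pt]
(b)&-\langle a+b\rangle<\ln\frac94+2\alpha+\beta(s)+\epsilon,\\[2pt]
(c)&|a_p-a_p^0|+|b_p+a^0_p|\le-(1+16N)(a_p+b_p)\quad\forall p.
\end{array} \tag{9}$$

**Proof.** We fix $s$ and omit it from the notation.

$1^0$. *The variational problem.* Let

$$\psi(u)=\ln(1+e^u)+\tfrac u2,\qquad g(u)=\ln(1+e^u)-\tfrac u2 .$$

Direct calculation gives

$$\psi''=e^{-2g},\qquad\psi(u)\ge\ln2+u,\qquad g(u)\ge\tfrac{|u|}2,\qquad g(u)+\psi(u)\le2\ln2+2u^+. \tag{10}$$

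The function $\Psi(\delta)=\max_{\|x\|_\circ\le1}\langle\psi(u(\delta,x))\rangle$ is finite and continuous on the closed polydisc, for the same reason as $\beta$. The pairs $(\delta,x)$ attaining this maximum form a compact set $\mathcal N$. Since $\psi(-\infty)=-\infty$, all $|y_p|$ are bounded away from zero on $\mathcal N$.

By a *disc* we mean a polynomial map $\lambda\mapsto\delta(\lambda)$ with $\delta(0)=0$ and $\|\delta(\lambda)\|_\infty<1$ for $|\lambda|\le1$. Put

$$\tau_p=1-|\delta_p|^2,\qquad\Phi(\delta)=\Psi(\delta)+\langle\ln\tau\rangle,\qquad J=\oint\Phi(\delta(\lambda))\,d\lambda .$$

The supremum $J_*$ of $J$ over all discs is finite. Testing the disc $\lambda\delta_*/3$ and using (10), we obtain

$$J_*\ge\ln2-\beta(s)+\ln\tfrac89 . \tag{11}$$

Take a small $\eta\in(0,\frac14)$ and a disc with $J>J_*-\eta^3$. For $|\lambda|=1$, let $x(\lambda)$ be the lexicographically smallest maximizer in $\Psi(\delta(\lambda))$, in real coordinates. This choice is Borel measurable. Below, $y$, $u$ and $\tau$ are evaluated at $(\delta(\lambda),x(\lambda))$.

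$2^0$. *The second order condition.* Let $h$ be a vector trigonometric polynomial with $|h_p|\le1$. For large integers $\ell$, the function $\delta+\eta\lambda^\ell\tau h$ on the circle is the restriction of a disc. Indeed, it contains only positive powers of $\lambda$, and $|\delta_p|+\eta\tau_p\le(1+|\delta_p|)/2$.

For a continuous function $f$ on the torus, $\oint f(\lambda,\lambda^\ell)\,d\lambda\to\oint\!\oint f$ as $\ell\to\infty$. Hence

$$\oint\!\!\oint\Phi\big(\delta(\lambda)+\eta\zeta\tau(\lambda)h(\lambda)\big)\,d\zeta\,d\lambda\le J_*<J+\eta^3. \tag{12}$$

By Fejér approximation and bounded convergence, (12) holds for every measurable $h$ with $|h_p|\le1$.

In (12), bound $\Psi$ from below by keeping $x=x(\lambda)$. The derivative of $y$ in the direction $\tau h$ is

$$\dot y=G(\delta)\,(\tau hy).$$

For smooth $f$ one has $\oint f(\eta\zeta)\,d\zeta=f(0)+\eta^2\partial\bar\partial f(0)+O(\eta^3)$. Since $u_p$ is harmonic along complex lines, the coefficient of $\eta^2$ for $\psi(u_p)$ is $\psi''(u_p)|\dot y_p/y_p|^2/(64N^2)$. For the logarithmic term, the identity

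$$\ln(1-|\delta_p+\eta\zeta\tau_ph_p|^2)=\ln\tau_p+\ln\big(1-2\eta\,\Re(\bar\delta_p\zeta h_p)-\eta^2\tau_p|h_p|^2\big)$$

shows that the coefficient is $-|h_p|^2$.

This identity and the compactness of $\mathcal N$ also show that, for small $\eta$, the remainders are uniform in the disc, in $\lambda$ and in $h$. Therefore

$$\frac1{64N^2}\oint\Big\langle\psi''(u)\frac{|\dot y|^2}{|y|^2}\Big\rangle\le\oint\langle|h|^2\rangle+c\eta, \tag{13}$$

where $c$ may depend on the data but not on $\eta$, the disc or $h$.

$3^0$. *The scalings.* Define

$$a_p=a_p^0-\oint\big(g(u_p)+4Nu_p\big),\qquad b_p=-a^0_p+\oint\big(4Nu_p+\ln\tau_p\big).$$

Equivalently,

$$e^{a_p}=\sqrt{w_p}\,\exp\oint\ln\frac{\sqrt{\psi''(u_p)}}{|y_p|},\qquad \sqrt{w_p}\,e^{b_p}=\exp\oint\ln(\tau_p|y_p|).$$

Let $O_p$ be the outer function with modulus $\tau_p|y_p|$. Given $\xi\in\mathbf C^k$ with $\|\xi\|_\infty=1$, take $h_p=\xi_pO_p/(\tau_py_p)$, so that $|h_p|=|\xi_p|$ almost everywhere.

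With this choice, $\dot y=G(\delta(\lambda))(\xi O(\lambda))$ is the boundary value of a bounded *analytic* function. Since $\delta(0)=0$, its value at the origin is $Ke^bv$, where $v_p=\sqrt{w_p}\,\xi_p$. The arithmetic-geometric mean inequality, together with $\oint\ln|\dot y_p|\ge\ln|\dot y_p(0)|$, gives

$$w_p\oint\psi''(u_p)\frac{|\dot y_p|^2}{|y_p|^2}\ge e^{2a_p}|(Ke^bv)_p|^2 .$$

Thus (13) implies $\|e^aKe^bv\|_2^2\le64N^2(\|v\|_2^2+c\eta)$. Every nonzero vector is a multiple of such a $v$, and $\|v\|_2^2\ge\min_pw_p$. Hence (9.a) holds when $\eta$ is small.

$4^0$. *The remaining estimates.* We have $-(a_p+b_p)=\oint(g(u_p)-\ln\tau_p)$. By (10), (11) and Lemma 2.1,

$$-\langle a+b\rangle=\oint\langle g(u)+\psi(u)\rangle-J\le\ln\tfrac94+2\alpha+\beta(s)+\eta^3,$$

which gives (9.b) for small $\eta$. The left hand side of (9.c) is at most $\oint(g(u_p)-\ln\tau_p+8N|u_p|)$. Since $|u_p|\le2g(u_p)$ and $\ln\tau_p\le0$, (9.c) follows. ∎

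### 2.1.4 Completing the proof

It remains to remove the dependence on $s$. The inequalities (9.a) and (9.b) are strict, and $K$ and $\beta$ are continuous. By compactness we may therefore choose $a(s),b(s)$ satisfying (9) that are piecewise constant on the circle.

Let $V_1(s)$ and $V_2(s)$ be the diagonal matrices of outer functions with moduli $e^{a_p(s)}$ and $e^{b_p(s)}$. By the maximum principle, $\|V_1KV_2\|\le8N+\epsilon$ in the unit disc.

At points $|s|\le r$, the Poisson kernel differs from $1$ by at most $q=2r/(1-r)$. At these points the diagonal entries of $V_1$ and $V_2$ thus have moduli at least $e^{\tilde a_p}$ and $e^{\tilde b_p}$, where

$$\tilde a_p=\oint a_p-q\oint|a_p-a^0_p|,\qquad\tilde b_p=\oint b_p-q\oint|b_p+a_p^0| .$$

Consequently $\max_{|s|\le r}\|e^{\tilde a}K(s)e^{\tilde b}\|\le8N+\epsilon$.

We have $q(1+16N)\le34/99<0.35$ and $\ln\frac94+\frac32\ln2<1.851$. So (9.b), (9.c) and Lemma 2.1 give, for small $\epsilon$,

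$$-\langle\tilde a+\tilde b\rangle\le1.35\,(1.851+\epsilon)<2.5 .$$

Add $2.5$ to every entry of $\tilde a$. Since $8e^{2.5}<98$, the resulting pair satisfies (6) for small $\epsilon$. This contradiction proves Claim 2.1, and with it Theorem 2.1. ∎

**The Degree Theorem and known results.** The closest result is that of [3], which treats one-step quadratic certificates and has the much better constant $4/\pi$ for full blocks. For $N=1$ and full blocks, a dimension-free comparison of arbitrary norms with scaled Euclidean ones is a form of Grothendieck's inequality (see [9]). Our contribution concerns $N\ge2$.

Scaling is known to become exact when the perturbations are enlarged to suitable operators on infinite-dimensional spaces; see [2] and the references there. Here they remain matrices of the original sizes. Bochi's inequality [5] relates norms of matrix products to the joint spectral radius without structural assumptions, but its constants depend on the dimension.

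Extremal problems over analytic discs are due to Poletsky [10]. The substitution $\zeta=\lambda^\ell$ is a device from the theory of analytic martingales [7].

## 3 The order $N$ is attained

**Theorem 3.1** *For every $N$ there is a matrix $M$ such that, for the structure with $1\times1$ blocks and for $\gamma=N/14$,*

$$\gamma\widehat\mu(M)\ge\frac N{20},\qquad\|(\gamma\Delta M)^t\|\le\Big(\frac{27}{28}\Big)^t\quad\forall\Delta\in\mathbf B,\ t\ge N .$$

We discretize an integral operator, an approach to the μ gap that goes back to Treil [13]. The identity used below is the classical similarity principle for the equation $\bar\partial g=\delta g$ [14].

**Proof.** On $L^2$ of the unit disc $\mathbb D$, consider the Cauchy transform

$$(\mathcal Tf)(z)=\frac1\pi\int_{\mathbb D}\frac{f(\zeta)}{z-\zeta}\,dA(\zeta).$$

We use the following standard facts [14].

- One has $\frac1\pi\int_{\mathbb D}|z-\zeta|^{-1}dA(\zeta)\le2$, and $\mathcal T$ is compact.
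- $\mathcal T1=\bar z$ on $\mathbb D$, so $\|\mathcal T\|\ge1/\sqrt2$.
- For $f\in C_c^\infty(\mathbb D)$, the function $\mathcal Tf$ is the unique smooth solution of $\bar\partial g=f$ in the plane that vanishes at infinity.

Let $\delta,f\in C_c^\infty(\mathbb D)$ with $|\delta|\le1$. Put $\phi=\mathcal T\delta$, so that $|\phi|\le2$. The function $g=e^{\lambda\phi}\mathcal T(e^{-\lambda\phi}f)$ vanishes at infinity and satisfies $\bar\partial g=f+\lambda\delta g$. Hence $g=\mathcal T(f+\lambda\delta g)$. Comparing powers of $\lambda$, we find

$$\big((\mathcal T\delta)^j\mathcal Tf\big)(z)=\frac1{j!\,\pi}\int_{\mathbb D}\frac{(\phi(z)-\phi(\zeta))^j}{z-\zeta}f(\zeta)\,dA(\zeta),$$

where $\delta$ on the left acts by multiplication. By Schur's test, for $t\ge1$,

$$\|(\delta\mathcal T)^t\|\le\frac{2\cdot4^{t-1}}{(t-1)!}\le\frac t2\Big(\frac{4e}t\Big)^t\le\Big(\frac{13.1}t\Big)^t. \tag{14}$$

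Bounded almost everywhere convergence of multipliers implies strong operator convergence. So (14) holds for all measurable $\delta$ with $|\delta|\le1$.

Partition $\mathbb D$ into finitely many cells of positive area and small diameter. Let $\Pi$ be the orthogonal projector onto the functions constant on cells, and let $M$ be the matrix of $\Pi\mathcal T\Pi$ in the basis of normalized indicators. Diagonal matrices $\Delta$ correspond to multipliers $\delta$ that are constant on cells.

By compactness, $\|\Pi\mathcal T\Pi-\mathcal T\|\to0$ as the diameters tend to zero. For a fine enough partition we therefore have

$$\|M\|\ge0.7,\qquad\|(\Delta M)^t\|\le(13.5/N)^t\quad\forall\Delta\in\mathbf B,\ N\le t<2N .$$

Submultiplicativity extends the second bound to all $t\ge N$.

The Cauchy kernel is antisymmetric, so the transpose of $M$ is $-M$. Thus $\|e^aMe^{-a}\|=\|e^{-a}Me^a\|$, and (4) gives $\widehat\mu(M)=\|M\|\ge0.7$. ∎

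## 4 Multi-step stability radius and structured singular value

### 4.1 Bounding the multi-step stability radius

**Corollary 4.1** *For every system (1) with at most one repeated block, $\gamma_N\le500N\,\widehat\gamma$. For every $N$ there is a system with $A_*=0$ and $1\times1$ blocks such that $\widehat\gamma<\infty$ and $\gamma_N\ge\frac N{20}\widehat\gamma$.*

**Proof.** Let $Y$ satisfy (2), let $|z|=1$, and write $A=A(\Delta)$. In Theorem 2.1 take $E=zI-A_*$ and $S=z^{-1}\sum_{j<N}(A/z)^jY^{-1}$. Then

$$Y^{1/2}FY^{1/2}=I-z^{-N}Y^{1/2}A^NY^{-1/2}.$$

By (2), the subtracted matrix has norm less than $1$, so $F+F^H\succ0$. Item (ii) gives $\gamma\widehat\mu(R(zI-A_*)^{-1}L)\le500N$.

For the second assertion, use Theorem 3.1 with $Y=I$. ∎

**Remark 4.1** The same bound holds for the non-monotonic conditions $\sum_{j=1}^Nc_j(A^j)^HYA^j\prec Y$, where $c_j\ge0$ and $\sum_jc_j=1$ (cf. [1]). It suffices to take $F=(I-\sum_jc_j(A/z)^j)Y^{-1}$, which again has the left factor $zI-A$.

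### 4.2 Bounding the structured singular value

Let $\mu_N(M)$ be the infimum of $1/\gamma$ over those $\gamma>0$ for which some analytic polynomial $S$ of degree less than $N$ makes the Hermitian part of $(I-\gamma\Delta M)S(\Delta)$ positive definite on $\mathbf B$.

Let $\gamma_N^{\rm dw}$ be the stability radius under *dwell time* $N$. This is the supremum of those $\gamma$ for which all trajectories of $x_{t+1}=\gamma\Delta_tMx_t$ tend to zero whenever each successive value $\Delta_t\in\mathbf B$ is held for at least $N$ steps.

**Corollary 4.2** *Assume that there is at most one repeated block. Then:*

(i) *For every operator norm,*

$$\widehat\mu(M)\le200N\max_{\Delta\in\mathbf B}\|(\Delta M)^N\|_\circ^{1/N}.$$

(ii) *$\mu_N(M)\le\widehat\mu(M)\le500N\mu_N(M)$, while $\mu_N(M)\downarrow\mu(M)$ as $N\to\infty$.*

(iii) *$1/\widehat\mu(M)\le\gamma^{\rm dw}_N\le200N/\widehat\mu(M)$.*

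*In none of the three items can the factor $200N$ or $500N$ be replaced by a number smaller than $N/20$.*

**Proof.** Take $E=L=I$ and $R=M$. The multiplier $S=\sum_{j<N}(\gamma\Delta M)^j$ gives $F=I-(\gamma\Delta M)^N$. Theorem 2.1.(i) applies whenever $\gamma$ times the maximum in (i) is at most $\frac12$. This proves (i).

The same multiplier shows $\limsup_N\mu_N\le\mu$, and nonsingularity of $I-\gamma\Delta M$ on $\mathbf B$ shows $\mu_N\ge\mu$. If $\gamma\|DMD^{-1}\|<1$ for a scaling $D\succ0$, then $S=D^{-2}$ is admissible, so $\mu_N\le\widehat\mu$. The remaining inequality in (ii) is Theorem 2.1.(ii).

For the same $D$, every $\gamma\Delta M$ contracts the norm $\|Dx\|_2$. This gives the left inequality in (iii). For the right one we use the theorems of Berger–Wang [4] and Rota–Strang [11] (see also [6]):

> *If all finite products from a bounded set of matrices have spectral radius at most $1$, then for every $\epsilon>0$ there is an operator norm in which all members of the set have norm at most $1+\epsilon$.*

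Stability under dwell time $N$, applied to periodic sequences, gives this premise for $\{(\gamma\Delta M)^N:\Delta\in\mathbf B\}$. Now apply (i) and let $\epsilon\to0$.

The last assertion follows from Theorem 3.1. ∎

### 4.3 Three extensions that are impossible

**1. The radius $\widehat\gamma$ cannot be replaced by $\gamma_1$.** Let $0<a<1$ and

$$A(\delta_1,\delta_2)=\begin{bmatrix}a&\gamma\delta_1\\ \gamma\delta_2&-a\end{bmatrix}.$$

Then $A^2=(a^2+\gamma^2\delta_1\delta_2)I$, so $\gamma_2=\sqrt{1-a^2}$. On the other hand, $A(-1,1)A(1,-1)$ multiplies the vector $(1,1)$ by $(a+\gamma)^2$, so $\gamma_1\le1-a$. Thus $\gamma_2/\gamma_1\to\infty$ as $a\to1$.

The Matrix Cube bound of [3] is at most $\gamma_1$. So for general $A_*$, two steps already improve on it by an unbounded factor, and the scalings in Corollary 4.1 must be allowed to depend on frequency.

**2. Two repeated blocks are too many.** Let

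$$\delta_1B_1+\delta_2B_2=\begin{bmatrix}0&\delta_1&0\\ \delta_2&0&\delta_1\\0&-\delta_2&0\end{bmatrix}.$$

Both $B_i$ have rank $2$, so this matrix equals $L\Delta R$ with $\Delta=\mathrm{Diag}\{\delta_1I_2,\delta_2I_2\}$. Its cube vanishes. With $A_*=0$ we therefore get $\gamma_3=\infty$.

Put $M=RL$, and write $B_i=L\Delta_iR$ with $\Delta_i\in\mathbf B$. Since $B_1B_2=\mathrm{Diag}\{1,-1,0\}$,

$$\widehat\mu(M)^2\ge\rho(\Delta_1M\Delta_2M)=\rho(B_1B_2)=1,$$

so $\widehat\gamma\le1$. Padding $L$ and $R$ with zeros gives such an example for every structure with at least two repeated blocks.

**3. The number of steps cannot be replaced by the degree of a general parameter-dependent Lyapunov matrix.** Take $M$ and $\gamma$ from Theorem 3.1 with $N\ge2$, and put $B=\gamma\Delta M$. Append a delay line to the system:

$$x_0^+=Bx_0,\qquad x_j^+=x_{j-1}\quad(1\le j<N).$$

This is a system (1) with $R(zI-A_*)^{-1}L=M/z$, so $\gamma\ge\frac N{20}\widehat\gamma$. Set $v_j=x_{j-1}-Bx_j$ and

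$$V=\sum_{j=0}^{N-1}\|x_j\|_2^2+c\sum_{j=1}^{N-1}(N-j)\|v_j\|_2^2,\qquad c>0 .$$

This positive definite form has degree two in $(\Delta,\overline\Delta)$, whatever $N$ is. Since $v_1^+=0$ and $v_j^+=v_{j-1}$ for $j\ge2$,

$$V^+-V=\Big\|B^Nx_{N-1}+\sum_{j=1}^{N-1}B^jv_j\Big\|_2^2-\|x_{N-1}\|_2^2-c\sum_{j=1}^{N-1}\|v_j\|_2^2 .$$

The vectors $x_{N-1},v_1,\dots,v_{N-1}$ determine the state, and $\|B^N\|\le27/28$. For large $c$, the form $V^+-V$ is therefore negative definite for all $\Delta\in\mathbf B$. Thus Lyapunov matrices quadratic in $(\Delta,\overline\Delta)$ can improve on $\widehat\gamma$ by an unbounded factor.

This example uses the nominal dynamics. We do not know whether general polynomial Lyapunov matrices of bounded degree have bounded gain over $\widehat\gamma$ when $A_*=0$ and all blocks are full.
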